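\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\def\E{\mathbb{E}}
\def\Rr{\mathbb{R}}
\def\Xx{\mathbb{X}}
\def\Xc{\mathcal{X}}
\def\Hc{\mathcal{H}}
\def\Oc{\mathcal{O}}
\def\Rc{\mathcal{R}}
\def\Kb{\mathbf{K}}
\def\Ib{\mathbf{I}}
\def\kb{\mathbf{k}}
\def\yb{\mathbf{y}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of the Regret Bound for\\ Kernel Bandits with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a kernel bandit problem, a learner maximises an unknown function from noisy evaluations, which in many applications are reported late. The main theorem of \citet{vakili2023} states that their algorithm, BPE-Delay, has regret $\tilde\Oc(\sqrt{T\Gamma_k(T)}+\E[\tau])$, where $T$ is the horizon, $\Gamma_k$ the maximum information gain and $\tau$ the delay. We give a short, self-contained proof for the same algorithm and confidence intervals, treating finite and continuous domains together. The prediction error, the uncertainty and the information gain are all read off one orthogonal projection. Late feedback enters as one additive term in a single inequality. We also show that the coefficient of $\E[\tau]$ stays bounded, whereas the original argument pays it once per round.
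\end{abstract}

\section{Introduction}

Kernel bandits model the sequential optimisation of a function that can only be evaluated with noise. When evaluations take time, the learner has to choose new queries while earlier ones are still outstanding. \citet{verma2022} bounded the resulting extra regret by a term of order $\Gamma_k(T)\E[\tau]$. \citet{vakili2023} introduced Batch Pure Exploration with Delays (BPE-Delay), and their Theorems~6.1 and~6.2 reduce this term to $\E[\tau]$, with a near optimal leading term.\footnote{Numbering and comments refer to the arXiv version of February 2023.}

Their proof imports five results: a pointwise confidence bound, a uniform confidence bound, a bound on a sum of variances, a uniform bound on the delays, and a count of the rounds. It then carries out the elimination and summation arguments once for each type of domain.

In this paper, we prove both theorems from linear algebra and Chernoff's bound. We keep the outline of \citet{li2022}, on which the algorithm is built, and simplify the argument in two ways.

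First, we work with a single residual vector $p(x)$. Its length is the uncertainty at $x$, its inner product with one fixed vector is the prediction error, and successive lengths determine the information gain. Since $p$ is a projection, one contraction carries a confidence bound from a finite net to the whole domain. This removes the separate continuity estimates for the objective, the predictor and the uncertainty, as well as the bound on the norm of the predictor. A finite domain is just a net of radius zero.

Second, we do not require a round to outlast all the delays of its intended samples. We give up the last few samples and charge each the trivial bound on the squared instantaneous regret. The charge is no larger in order than the squared confidence multiplier, so it is absorbed without a case distinction. The whole regret analysis then follows from one inequality, \eqref{eq:key} below.

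\section{Background and Related Work}\label{sec:related}

We first recall the complexity measure in the bound, then the origins of the ideas we use, and finally the original proof.

\paragraph{Information gain.}
Fix a regularisation parameter $\lambda>0$. For points $x_1,\dots,x_n$, with repetitions allowed, let $\Kb=[k(x_i,x_j)]_{i,j\le n}$. Following \citet{srinivas2010}, put
\[
\Gamma_k(n)=\sup_{x_1,\dots,x_n}\tfrac12\log\det(\Ib+\lambda^{-2}\Kb).
\]
The product formula for this determinant in Lemma~\ref{lem:proj} is theirs; they derive it from the chain rule for entropy. Our proof that $\Gamma_k$ is sublinear uses the splitting into a low rank part and a small remainder of \citet{vakili2021b}.

\paragraph{Regression as a projection.}
It is classical that kernel regression is interpolation in a space enlarged by noise coordinates \citep[see][Section~3.4]{kanagawa2018}. The variance decomposition behind the pointwise confidence bound of \citet{vakili2021a} is Pythagoras' theorem in that space. \citet{curi2020} showed that the uncertainty is Lipschitz in the kernel metric. We claim none of these facts as new. We use the projection to obtain them together, and to transfer the error and the uncertainty from a net in the same step.

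\paragraph{Batches and delayed feedback.}
The BPE algorithm, its analysis through maximum uncertainty and elimination, and the count of its rounds are due to \citet{li2022}, with a schedule adapted from \citet{cesa2013}. \citet{ma2026} remove its $\log\log T$ factor, without delays, by changing the schedule. \citet{yang2023} convert batched algorithms into algorithms for delayed feedback, at a cost of at least $\E[\tau]$ per batch in their bound. \citet{schlisselberg2026} obtain a dimension-free delay penalty for linear bandits using balanced optimal designs. These works concern other algorithms, and we know of no analysis of BPE-Delay besides the original.

\paragraph{The original analysis of BPE-Delay.}
Its most involved ingredient is the uniform confidence bound of \citet[Corollary~3.7]{vakili2022}, which rests on the continuity and norm estimates mentioned above. Our route also settles two points in the analysis. The first is that the delay bound, taken from \citet{howson2023}, uses the minimum in~\eqref{eq:schedule} where a sub-exponential tail requires the maximum. For example, delays uniform on $\{0,1\}$ admit every $b>0$, so the padding $\psi$ can be arbitrarily small. Our treatment of late feedback uses only $\psi\ge0$. The second is that the delay cost is bounded by $\Oc(\E[\tau])$ in each round, which sums to $\Oc(\E[\tau]\log\log T)$. We prove the stated $\Oc(\E[\tau])$.

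\section{Problem Definition}

Let $k$ be a positive definite kernel on a compact set $\Xc\subset\Rr^d$, with $0<k_{\max}=\max_xk(x,x)<\infty$. Let $\Hc_k$ be its reproducing kernel Hilbert space and write $\phi(x)=k(\cdot,x)$, so that $g(x)=\langle g,\phi(x)\rangle$ for $g\in\Hc_k$. At time $t$ the learner queries $X_t\in\Xc$, which generates $y_t=f(X_t)+\epsilon_t$. With $x^*$ a maximiser of $f$, the regret is $\Rc(T)=\sum_{t\le T}(f(x^*)-f(X_t))$.

\begin{assumption}\label{ass:f}
$f\in\Hc_k$ and $\|f\|\le C_k$, where $C_k>0$.
\end{assumption}

By Cauchy--Schwarz, each query then has regret at most $B=2C_k\sqrt{k_{\max}}$.

\begin{assumption}\label{ass:noise}
The $\epsilon_t$ are independent, and $\E[e^{\eta\epsilon_t}]\le e^{\eta^2\sigma^2/2}$ for all $\eta\in\Rr$, where $\sigma>0$.
\end{assumption}

\paragraph{Delayed feedback.} The value $y_t$ is revealed at time $t+\tau_t$, where $\tau_t$ is a nonnegative integer.

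\begin{assumption}\label{ass:delay}
The $\tau_t$ are independent copies of $\tau$ and are independent of the noise. There are $\xi,b>0$ with $\E[e^{\eta(\tau-\E[\tau])}]\le e^{\eta^2\xi^2/2}$ whenever $|\eta|\le1/b$.
\end{assumption}

Throughout, $T\ge3$ and $\delta\in(0,1)$. The symbol $\lesssim$ hides a factor that depends only on $C_k,k_{\max},\sigma,\lambda,\xi$ and $b$.

\section{Confidence Bounds}

Fix points $x_1,\dots,x_n$ with values $y_j=f(x_j)+\epsilon_j$. For $S\subseteq[n]=\{1,\dots,n\}$, the predictor and the uncertainty based on the samples in $S$ are
\[
\mu_S(x)=\kb_S(x)^\top(\Kb_S+\lambda^2\Ib)^{-1}\yb_S,\qquad
\sigma_S^2(x)=k(x,x)-\kb_S(x)^\top(\Kb_S+\lambda^2\Ib)^{-1}\kb_S(x),
\]
where $\kb_S(x)=[k(x_j,x)]_{j\in S}$, $\Kb_S=[k(x_i,x_j)]_{i,j\in S}$ and $\yb_S=[y_j]_{j\in S}$. Let $e_1,\dots,e_n$ be the standard basis of $\Rr^n$ and $\epsilon=(\epsilon_1,\dots,\epsilon_n)$. In the Hilbert space $\Hc_k\oplus\Rr^n$, define
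\[
a_j=(\phi(x_j),\lambda e_j),\qquad F=(f,\epsilon/\lambda),
\]
and let $p_S(x)$ be the component of $(\phi(x),0)$ orthogonal to the span of $\{a_j:j\in S\}$.

\begin{lemma}\label{lem:proj}
For all $x\in\Xc$ and $S\subseteq[n]$,
\[
\sigma_S(x)=\|p_S(x)\|,\qquad f(x)-\mu_S(x)=\langle F,p_S(x)\rangle,\qquad
\det(\Ib+\lambda^{-2}\Kb)=\prod_{j=1}^n\bigl(1+\lambda^{-2}\sigma^2_{[j-1]}(x_j)\bigr).
\]
\end{lemma}

\begin{proof}
The $a_j$ have Gram matrix $\Kb+\lambda^2\Ib$, and $\langle a_j,(\phi(x),0)\rangle=k(x_j,x)$. The projection of $(\phi(x),0)$ onto the span is therefore $\sum_{j\in S}w_ja_j$ with $w=(\Kb_S+\lambda^2\Ib)^{-1}\kb_S(x)$. Its squared length is $w^\top\kb_S(x)$. Since $\langle F,a_j\rangle=y_j$, its inner product with $F$ is $\mu_S(x)$. Subtracting from $k(x,x)$ and $f(x)$ gives the first two identities.

A Gram determinant is the product of the squared distances from each vector to the span of its predecessors. For $a_j$ this squared distance is $\sigma^2_{[j-1]}(x_j)+\lambda^2$, because $(0,e_j)$ is orthogonal to $(\phi(x_j),0)$ and to $a_1,\dots,a_{j-1}$.
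\end{proof}

As a distance to a subspace, $\sigma_S(x)$ is at most $\sqrt{k_{\max}}$ and cannot increase when $S$ grows. By the product formula, $\Gamma_k$ is nondecreasing.

Call a finite set $\Xx\subseteq\Xc$ a \emph{$\rho$-net} if each $x\in\Xc$ has some $z\in\Xx$ with $\|\phi(x)-\phi(z)\|\le\rho$.

\begin{lemma}\label{lem:conf}
Let the points $x_j$, the set $S$ and a $\rho$-net $\Xx$ be deterministic. Let $\ell>0$ and $\beta=C_k+\frac\sigma\lambda\sqrt{2\ell}$. With probability at least $1-2|\Xx|e^{-\ell}$,
\[
|f(x)-\mu_S(x)|\le\beta\sigma_S(x)+(\beta+\|F\|)\rho\qquad\text{for all }x\in\Xc.
\]
\end{lemma}

\begin{proof}
For $z\in\Xx$, write $p_S(z)=(g,v)$, a deterministic vector. Then $|\langle f,g\rangle|\le C_k\|g\|$, and Chernoff's bound gives $|\epsilon^\top v|\le\sigma\sqrt{2\ell}\,\|v\|$ except with probability $2e^{-\ell}$. Hence, with the stated probability, $|\langle F,p_S(z)\rangle|\le\beta\|p_S(z)\|$ on all of $\Xx$. Projections contract distances, so each $x$ has some $z\in\Xx$ with $\|p_S(x)-p_S(z)\|\le\rho$. Thus $|\langle F,p_S(x)\rangle|\le\beta(\|p_S(x)\|+\rho)+\|F\|\rho$.
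\end{proof}

A finite domain is a $0$-net of itself. For continuous domains we make the same assumption as \citet{vakili2023}.

\begin{assumption}\label{ass:disc}
There is a constant $c$ with the following property. For every integer $m\ge1$, some $\Xx\subseteq\Xc$ with $|\Xx|\le c(C_km)^d$ satisfies $g(x)-g([x])\le1/m$ for all $x\in\Xc$ and $\|g\|\le C_k$. Here $[x]$ is the point of $\Xx$ nearest to $x$.
\end{assumption}

Maximising over $g$ shows that this set is a $(C_km)^{-1}$-net. The case $m=1$ shows that $cC_k^d\ge1$.

\section{Batch Pure Exploration with Delays}

We now recall the algorithm of \citet{vakili2023}. Round $r$ has length $t_r$, where $q_0=1$ and
\begin{equation}\label{eq:schedule}
q_r=\bigl\lceil\sqrt{Tq_{r-1}}\bigr\rceil,\qquad t_r=\lceil q_r+\E[\tau]+\psi\rceil,\qquad
\psi=\min\Bigl\{\xi\sqrt{2\log\tfrac{3T}\delta},\ 2b\log\tfrac{3T}\delta\Bigr\}.
\end{equation}
The last round is cut off at time $T$. The number of rounds $R$ is deterministic. Within a round the queries are numbered $x_1,x_2,\dots$, and $\mu_S,\sigma_S$ use that round's samples only. As in the original, the maxima in Algorithm~\ref{alg} are taken to exist. Ties are broken by a fixed rule.

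\begin{algorithm}[h]
\caption{BPE-Delay \citep{vakili2023}}\label{alg}
\begin{algorithmic}
\State $\Xc_1\gets\Xc$
\For{$r=1,\dots,R$}
\State For $j=1,\dots,t_r$, query $x_j\in\arg\max_{x\in\Xc_r}\sigma_{[j-1]}(x)$, whose delay is denoted by $\tau_{j,r}$
\State $S_r\gets\{j\in[t_r]:j+\tau_{j,r}\le t_r\}$
\State $U_r\gets\mu_{S_r}+W_r$ and $L_r\gets\mu_{S_r}-W_r$
\State $\Xc_{r+1}\gets\{x\in\Xc_r:U_r(x)\ge L_r(z)\text{ for all }z\in\Xc_r\}$
\EndFor
\end{algorithmic}
\end{algorithm}

On a finite domain, the half-width is
\begin{equation}\label{eq:finite}
W_r(x)=\beta_r\sigma_{S_r}(x),\qquad\beta_r=C_k+\frac\sigma\lambda\sqrt{2\log\frac{4R|\Xc|}\delta}.
\end{equation}
On a continuous domain, it is\footnote{Their Theorem~6.2 writes $u_r$ for $q_r$ and prints the upper bound twice. We use the intervals that appear in its proof.}
\begin{equation}\label{eq:cont}
W_r(x)=\frac2{q_r}+\beta_r\Bigl(\sigma_{S_r}(x)+\frac2{\sqrt{q_r}}\Bigr),\qquad\beta_r=C_k+\frac\sigma\lambda\sqrt{2\log\frac{8RN_r}\delta},
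\end{equation}
where $N_r=c(\tilde C_rq_r)^d$ and $\tilde C_r=C_k+\lambda^{-1}\max\{\sigma,k_{\max}\}\sqrt{2q_r\log(16Rq_r/\delta)}$. From now on $\beta=\beta_R$ in both cases.

\section{Analysis}

The following statement contains Theorems~6.1 and~6.2 of \citet{vakili2023}.

\begin{theorem}\label{thm}
Let Assumptions~\ref{ass:f}--\ref{ass:delay} hold. Run BPE-Delay with~\eqref{eq:finite} on a finite domain, or with~\eqref{eq:cont} under Assumption~\ref{ass:disc}. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Rc(T)\lesssim\beta\log\log(T)\sqrt{T\Gamma_k(T)}+A_T\,\E[\tau],\qquad
A_T=1+\sum_{r=1}^{R-1}\min\Bigl\{1,\ \beta\sqrt{\Gamma_k(q_r)/q_r}\Bigr\}.
\end{equation}
For any fixed kernel, domain and $\delta$, we have $A_T\to1$ as $T\to\infty$, uniformly in $\E[\tau]$. Hence
\begin{equation}\label{eq:orig}
\Rc(T)=\Oc\Bigl(\beta\log\log(T)\sqrt{T\Gamma_k(T)}+\E[\tau]\Bigr),
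\end{equation}
with a constant independent of $T$, $\E[\tau]$ and $f$.
\end{theorem}

\begin{proof}[Proof Sketch]
Let $\Delta_r=\sup_{x\in\Xc_r}(f(x^*)-f(x))$. With high probability, the first $q_r-h$ samples of round $r$ arrive in time, where $h\lesssim\beta^2$. The two lemmas give $(q_r-h)\Delta_{r+1}^2\lesssim\beta^2\Gamma_k(q_r)$. Adding $h\Delta_{r+1}^2\le hB^2$ yields
\begin{equation}\label{eq:key}
q_r\Delta_{r+1}^2\lesssim\beta^2\Gamma_k(q_r),\qquad0\le r<R.
\end{equation}
It remains to sum $t_r\Delta_r$. The complete proof is in Appendix~\ref{app:proofs}.
\end{proof}

Since $A_T\le R$, the constant in~\eqref{eq:orig} is also uniform over kernels with a given $k_{\max}$, over domains and over $\delta$, as long as $\E[\tau]\le\beta\sqrt{T\Gamma_k(T)}$. It cannot be uniform over all kernels and all mean delays at once, as an example in Appendix~\ref{app:uniform} shows. The obstacle is the schedule~\eqref{eq:schedule}. With the geometrically growing rounds that are standard in phased elimination \citep[Chapter~22]{lattimore2020}, inequality~\eqref{eq:key} gives a uniform bound and requires no knowledge of the delays.

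\begin{corollary}\label{cor}
On a finite domain, under Assumptions~\ref{ass:f}--\ref{ass:delay}, run Algorithm~\ref{alg} with $t_r=2^r$ and~\eqref{eq:finite}, where now $R\le1+\log_2T$. With probability at least $1-\delta$, we have $\Rc(T)\lesssim\beta\sqrt{T\Gamma_k(T)}+\E[\tau]$.
\end{corollary}

\section{Conclusion}

The regret bound for BPE-Delay follows from one orthogonal projection and two elementary tail estimates, one for the noise and one for the delays. In this form, finite and continuous domains share one argument, and the padding $\psi$ is seen to be unnecessary. For a fixed problem, the term $\E[\tau]$ comes asymptotically from the first round alone.

\appendix
\section{Proofs}\label{app:proofs}

We prove Theorem~\ref{thm}. After counting the rounds, we define two events, each of probability at least $1-\delta/2$. Three deterministic steps then give~\eqref{eq:main}, and the last paragraph bounds $A_T$.

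\paragraph{The number of rounds.}
By induction, $\sqrt T\le q_1\le q_2\le\dots\le T$ and $q_r\ge T^{1-2^{-r}}$. Thus $q_r\ge T/2$ once $r\ge\log_2\log_2T$, and $R\le\lceil\log_2\log_2T\rceil+1$. Monotonicity of $q_r$ gives $\beta_r\le\beta$. In the continuous case, $N_r\ge cC_k^dq_r^d\ge\sqrt T$. In both cases, therefore,
\[
1\le\log(4R/\delta)\lesssim\beta^2,\qquad 1\lesssim\tfrac12\log(1+k_{\max}/\lambda^2)=\Gamma_k(1)\le\Gamma_k(q_r)\le\Gamma_k(T).
\]
We use these inequalities without further comment.

\paragraph{Confidence intervals.}
We claim that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:E1}
L_r\le f\le U_r\text{ on }\Xc,\qquad1\le r<R.
\end{equation}
Fix $r$, and condition on all the delays and on the noise of the earlier rounds. This determines $S_r$ and the queries of round $r$, and leaves the law of that round's noise unchanged. So Lemma~\ref{lem:conf} applies with multiplier $\beta_r$. On a finite domain, take $\Xx=\Xc$ and $\rho=0$. Each round fails with probability at most $\delta/(2R)$, which proves the claim.

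On a continuous domain, we only have to check that~\eqref{eq:cont} covers the term in $\rho$. We may assume $\log T\ge9\lambda^2/\sigma^2$, since otherwise $\Rc(T)\le BT\lesssim1$ and~\eqref{eq:main} is immediate. Then $\beta_r$ and $\tilde C_r$ are both at least $\frac\sigma\lambda\sqrt{\log T}\ge3$. Assumption~\ref{ass:disc} with $m=\lfloor\tilde C_rq_r/C_k\rfloor$ provides a net of at most $N_r$ points with $\rho\le2/(\tilde C_rq_r)$. For this net, the lemma fails with probability at most $\delta/(4R)$. Outside one further event of probability at most $\delta/4$, Chernoff's bound gives $\max_{t\le T}|\epsilon_t|\le\sigma\sqrt{2\log(8T/\delta)}$. Using $T\le q_r^2$, we obtain
\[
\|F\|\le C_k+\frac\sigma\lambda\sqrt{2T\log\frac{8T}\delta}\le\sqrt{2q_r}\,\tilde C_r,
\qquad
(\beta_r+\|F\|)\rho\le\frac2{\sqrt{q_r}}\Bigl(\frac{\beta_r}3+\sqrt2\Bigr)\le\frac{2\beta_r}{\sqrt{q_r}},
\]
which proves the claim.

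\paragraph{Delay.}
Let $\theta=\max\{\xi,b\}$, and set
\[
h=\bigl\lceil\theta\log\bigl(4(1+\theta)R/\delta\bigr)\bigr\rceil\lesssim\beta^2,\qquad n_r=\max\{q_r-h,0\}.
\]
Markov's inequality and Assumption~\ref{ass:delay} with $\eta=1/\theta$ give $\Pr[\tau>\E[\tau]+i]\le2e^{-i/\theta}$. For $r<R$ we have $t_r\ge q_r+\E[\tau]$, so $j\notin S_r$ forces $\tau_{j,r}>\E[\tau]+(q_r-j)$. The probability that this happens for some $j\le n_r$ is at most
\[
\sum_{i\ge h}2e^{-i/\theta}\le2(1+\theta)e^{-h/\theta}\le\frac\delta{2R}.
\]
Hence, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:E2}
[n_r]\subseteq S_r,\qquad1\le r<R.
\end{equation}
In Steps 1--3 we assume~\eqref{eq:E1} and~\eqref{eq:E2}.

\paragraph{Step 1 (Uncertainty after a round).}
Fix $1\le r<R$ and let $s=\sup_{x\in\Xc_r}\sigma_{S_r}(x)$. For $j\le n_r$, the inclusion~\eqref{eq:E2} and the choice of $x_j$ give $s\le\sigma_{[j-1]}(x_j)$. The product formula of Lemma~\ref{lem:proj}, applied to the first $q_r$ queries, yields $n_r\log(1+s^2/\lambda^2)\le2\Gamma_k(q_r)$. Since $\log(1+u)\ge u/(1+u)$ and $s^2\le k_{\max}$,
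\[
n_rs^2\le2(\lambda^2+k_{\max})\Gamma_k(q_r).
\]

\paragraph{Step 2 (Regret of a surviving point).}
The maximiser survives every round, because $U_r(x^*)\ge f(x^*)\ge f(z)\ge L_r(z)$ for all $z$. Any $x\in\Xc_{r+1}$ therefore satisfies $U_r(x)\ge L_r(x^*)$, and so
\[
f(x^*)-f(x)\le U_r(x^*)-L_r(x)\le2W_r(x^*)+2W_r(x)\lesssim\beta\bigl(s+q_r^{-1/2}\bigr).
\]
As $n_r\le q_r\le n_r+h$ and $\Delta_{r+1}\le B$, Step~1 gives
\[
q_r\Delta_{r+1}^2\le n_r\Delta_{r+1}^2+hB^2\lesssim\beta^2(n_rs^2+1)+\beta^2\lesssim\beta^2\Gamma_k(q_r).
\]
This is~\eqref{eq:key} for $r\ge1$. For $r=0$ it follows from $\Delta_1\le B$.

\paragraph{Step 3 (Summing over rounds).}
We have $q_r\le2\sqrt{Tq_{r-1}}$ and $\psi+1\lesssim\sqrt{\log(3T/\delta)}\lesssim\beta\sqrt T$. By~\eqref{eq:key}, the regret of round $r\le R$ is at most
\[
t_r\Delta_r\le2\sqrt{Tq_{r-1}}\,\Delta_r+(\psi+1)B+\E[\tau]\Delta_r\lesssim\beta\sqrt{T\Gamma_k(T)}+\E[\tau]\Delta_r.
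\]
Also $\sum_{r\le R}\Delta_r\lesssim A_T$, by~\eqref{eq:key} and $\Delta_r\le B$. Summing over the $R\lesssim\log\log T$ rounds proves~\eqref{eq:main}.

\paragraph{The coefficient of the mean delay.}
Take a $\rho$-net $\Xx$ and any $n$ points. Split each $\phi(x_j)$ into its components along and orthogonal to the span of $\phi(\Xx)$. This writes $\lambda^{-2}\Kb=M_0+M_1$ with both terms positive semidefinite, where $M_0$ has rank at most $|\Xx|$ and trace at most $nk_{\max}/\lambda^2$, and $M_1$ has trace at most $n\rho^2/\lambda^2$. By concavity of $\log\det$,
\[
\log\det(\Ib+M_0+M_1)\le\log\det(\Ib+M_0)+\operatorname{tr}\bigl((\Ib+M_0)^{-1}M_1\bigr),
\]
and therefore
\begin{equation}\label{eq:gamma}
2\Gamma_k(n)\le|\Xx|\log(1+nk_{\max}/\lambda^2)+n\rho^2/\lambda^2.
\end{equation}
Use $\Xx=\Xc$ on a finite domain, and $m=\lceil n^{1/(d+2)}\rceil$ under Assumption~\ref{ass:disc}. For a fixed kernel and domain, both choices give $\Gamma_k(n)=\Oc(n^{d/(d+2)}\log(2n))$. Since $\sqrt T\le q_r\le T$ and $\beta=\Oc(\sqrt{\log(T/\delta)})$,
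\[
A_T=1+\Oc\bigl(T^{-1/(2d+4)}\log(T/\delta)\log\log T\bigr),
\]
with a constant that does not involve the delays. This completes the proof of Theorem~\ref{thm}.\qed

\section{Uniformity over Kernels}\label{app:uniform}

Nothing in this appendix is needed for Theorem~\ref{thm}.

\paragraph{Proof of Corollary~\ref{cor}.}
On a finite domain, the proof of~\eqref{eq:key} for a round $r<R$ used only that the round lengths are deterministic and that $q_r$ is a positive integer with $q_r+\E[\tau]\le t_r$. Apply it with $q_r=2^{r-1}$ to the rounds $r<R$ with $2^{r-1}\ge\E[\tau]$. For these, $t_{r+1}\Delta_{r+1}\lesssim\beta\sqrt{2^r\Gamma_k(T)}$. As $2^r\le T$, the geometric sum is $\lesssim\beta\sqrt{T\Gamma_k(T)}$. The rounds not yet counted are the first and those of nominal length less than $4\E[\tau]$. Together they cost at most $B(2+8\E[\tau])$.\qed

\paragraph{The constant in~\eqref{eq:orig} must depend on the problem.}
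Let $\Xc$ have $N=\lceil T/\log^6T\rceil$ points, with $k(x,x')=\mathbf 1\{x=x'\}$ and $f=\phi(x^*)$. Take zero noise, the constant delay $D=\lceil T/\log T\rceil$, $\delta=1/2$ and $C_k=\sigma=\lambda=\xi=b=1$. Let $T$ be large and $r_0=\lfloor\frac12\log_2\log T\rfloor$.

By induction $q_r\le4T^{1-2^{-r}}$, which is at most $4Te^{-\sqrt{\log T}}$ for $r\le r_0$. The first $r_0$ rounds thus end before time $T$, and $\sum_{r\le r_0}|S_r|=\sum_{r\le r_0}(q_r+\lceil\psi\rceil)=o(N)$. A point with no sample in $S_r$ has $U_r(x)=\beta\ge1\ge\max_zL_r(z)$ and survives. So at least two points are active in each of these rounds. The algorithm always queries an active point that has been queried least often in the current round, so each round has regret at least $\lfloor D/2\rfloor$. Hence $\Rc(T)=\Omega(D\log\log T)$. On the other hand, \eqref{eq:gamma} gives
\[
\beta\log\log(T)\sqrt{T\Gamma_k(T)}=\Oc\bigl(T\log\log T/\log^2T\bigr)=o(D).
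\]

\begin{thebibliography}{99}

\bibitem[Cesa-Bianchi et~al.(2013)]{cesa2013}
N.~Cesa-Bianchi, O.~Dekel, and O.~Shamir.
Online learning with switching costs and other adaptive adversaries. In \emph{NeurIPS}, 2013.

\bibitem[Curi et~al.(2020)]{curi2020}
S.~Curi, F.~Berkenkamp, and A.~Krause.
Efficient model-based reinforcement learning through optimistic policy search and planning. In \emph{NeurIPS}, 2020. arXiv:2006.08684.

\bibitem[Howson et~al.(2023)]{howson2023}
B.~Howson, C.~Pike-Burke, and S.~Filippi.
Delayed feedback in generalised linear bandits revisited. In \emph{AISTATS}, 2023. arXiv:2207.10786.

\bibitem[Kanagawa et~al.(2018)]{kanagawa2018}
M.~Kanagawa, P.~Hennig, D.~Sejdinovic, and B.~K. Sriperumbudur.
Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari.
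\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Li and Scarlett(2022)]{li2022}
Z.~Li and J.~Scarlett.
Gaussian process bandit optimization with few batches. In \emph{AISTATS}, 2022. arXiv:2110.07788.

\bibitem[Ma et~al.(2026)]{ma2026}
C.~Ma, K.~Chen, and J.~Scarlett.
Batched kernelized bandits: Refinements and extensions. arXiv:2603.12627, 2026.

\bibitem[Schlisselberg et~al.(2026)]{schlisselberg2026}
O.~Schlisselberg, M.~Zhang, and Y.~Mansour.
Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.

\bibitem[Srinivas et~al.(2010)]{srinivas2010}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: No regret and experimental design. In \emph{ICML}, 2010.

\bibitem[Vakili et~al.(2021a)]{vakili2021a}
S.~Vakili, N.~Bouziani, S.~Jalali, A.~Bernacchia, and D.-S. Shiu.
Optimal order simple regret for Gaussian process bandits. In \emph{NeurIPS}, 2021.

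\bibitem[Vakili et~al.(2021b)]{vakili2021b}
S.~Vakili, K.~Khezeli, and V.~Picheny.
On information gain and regret bounds in Gaussian process bandits. In \emph{AISTATS}, 2021.

\bibitem[Vakili et~al.(2022)]{vakili2022}
S.~Vakili, J.~Scarlett, D.-S. Shiu, and A.~Bernacchia.
Improved convergence rates for sparse approximation methods in kernel-based learning. In \emph{ICML}, 2022. arXiv:2202.04005.

\bibitem[Vakili et~al.(2023)]{vakili2023}
S.~Vakili, D.~Ahmed, A.~Bernacchia, and C.~Pike-Burke.
Delayed feedback in kernel bandits. In \emph{ICML}, PMLR 202:34779--34792, 2023. arXiv:2302.00392.

\bibitem[Verma et~al.(2022)]{verma2022}
A.~Verma, Z.~Dai, and B.~K.~H. Low.
Bayesian optimization under stochastic delayed feedback. In \emph{ICML}, PMLR 162:22145--22167, 2022.

\bibitem[Yang et~al.(2023)]{yang2023}
Y.~Yang, H.~Zhong, T.~Wu, B.~Liu, L.~Wang, and S.~S. Du.
A reduction-based framework for sequential decision making with delayed feedback. In \emph{NeurIPS}, 2023. arXiv:2302.01477.

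\end{thebibliography}

\end{document}
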